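# Signature-Based Abduction without Disjunction for Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature-based ABox abduction asks for assertions over a given vocabulary that can be added consistently to a knowledge base so that an observation follows. With complex concepts and fresh individuals in the hypothesis, the problem is known to be decidable for $\mathcal{EL}_\bot$ and for $\mathcal{ALC}$. We ask what happens in between, and in particular whether one can decide if an observation has an explanation without disjunction. One cannot. For a fixed $\mathcal{EL}_\bot$ TBox, signature and observation, with only the data as input, abduction is undecidable for every hypothesis language that contains the assertions $(\forall r_1\cdots\forall r_n.A)(a)$ and is contained in Horn-$\mathcal{ALCI}$. For knowledge base languages between $\mathcal{EL}_\bot$ and $\mathcal{ALC}$, we then classify the sixteen hypothesis languages that extend $\top,\bot,\sqcap$ by some of atomic negation, $\sqcup$, $\exists$ and $\forall$. Exactly those with $\forall$ and without $\sqcup$ make abduction undecidable. We also determine the border for a single abducible role, where it depends on whether fresh individuals are allowed.

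## 1 Introduction

Abduction looks for missing premises. Given a description logic (DL) knowledge base (KB) and an observation that does not follow from it, we want a *hypothesis* that is consistent with the KB and makes the observation follow [Elsenbroich et al., 2006]. In *signature-based* abduction, the hypothesis may only use names from a set $\Sigma$ of *abducibles*, typically those that describe possible causes.

For an example from fault diagnosis, suppose that every site has a main power feed, and goes dark if that feed is flooded or iced:

$$\mathsf{Site}\sqsubseteq\exists\mathsf{feed}.\mathsf{Main},\qquad \mathsf{Site}(h),$$
$$\exists\mathsf{feed}.(\mathsf{Main}\sqcap\mathsf{Flooded})\sqsubseteq\mathsf{Dark},\qquad \exists\mathsf{feed}.(\mathsf{Main}\sqcap\mathsf{Iced})\sqsubseteq\mathsf{Dark}.$$

We observe $\mathsf{Dark}(h)$, and $\Sigma=\{\mathsf{feed},\mathsf{Flooded},\mathsf{Iced}\}$. Postulating an iced feed does not help, since we cannot say that it is the main one. The assertion $(\forall\mathsf{feed}.\mathsf{Iced})(h)$ does explain the observation. So value restrictions are useful in hypotheses even if the KB is in $\mathcal{EL}$. Now suppose the KB adds that $h$ has a buried feed, which cannot be iced, and an overhead feed, which cannot be flooded. Then neither cause can be asserted of all feeds, and we fall back on the less informative $(\forall\mathsf{feed}.(\mathsf{Flooded}\sqcup\mathsf{Iced}))(h)$.

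Koopmann [2021] studied the complexity of signature-based abduction with fresh individuals and complex concepts. In his setting, a hypothesis is either *flat*, that is, without complex concepts, or written in the DL of the KB. The flat case is close to query emptiness [Baader et al., 2016]. With complex concepts, he obtains an ExpTime upper bound for $\mathcal{EL}_\bot$, and an $\text{N2ExpTime}^{\text{NP}}$ upper bound and a tight triple exponential size bound for $\mathcal{ALC}$. His only undecidable case involves functional roles. He also remarks that $\mathcal{ALC}$ hypotheses may need disjunctions.

Existing methods disagree on whether to admit disjunctions. Those based on forgetting use them freely [Del-Pinto and Schmidt, 2019; Koopmann et al., 2020]. The calculi of Klarman et al. [2011] and Halland and Britz [2012], which have no signature restriction, exclude them. This suggests a question that does not seem to have been considered: *can we decide whether disjunction is needed to explain an observation?* More generally, which concept constructors can be allowed in hypotheses?

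It turns out that decidability is lost when value restrictions are added to $\mathcal{EL}_\bot$ hypotheses, and regained when disjunction is added as well. Related problems are known to be undecidable for more expressive KBs, notably separating examples in $\mathcal{ELI}$ [Funk et al., 2019] and conjunctive query inseparability in $\mathcal{ALC}$ [Botoeva et al., 2016]. Our main reductions need no disjunction, inverse roles or counting in either the KB or the hypothesis. We show the following.

1. For a fixed $\mathcal{EL}_\bot$ TBox, abduction is undecidable for every hypothesis language between the assertions $(\forall r_1\cdots\forall r_n.A)(a)$ and Horn-$\mathcal{ALCI}$. The same holds if hypotheses are $\mathcal{ELI}$ TBoxes.
2. The existence of a disjunction-free hypothesis remains undecidable if a hypothesis with one disjunction is given. For $\mathcal{ALC}$ KBs and observations, it is undecidable even if all names are abducible.
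3. For KB languages between $\mathcal{EL}_\bot$ and $\mathcal{ALC}$, we determine decidability for all sixteen sets of constructors, every positive bound on the number of abducible roles, and both with and without fresh individuals.
4. For $\mathcal{EL}$ KBs and observations, all sixteen languages give decidable problems.

## 2 Description Logics and Hypothesis Languages

We use the standard syntax and semantics of DLs [Baader et al., 2017]. A *KB* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and assertions $C(a)$, $r(a,b)$. A *TBox* contains only CIs, and an *ABox* only assertions. We write $\mathsf{sig}$, $\mathsf{ind}$ and $\mathsf{sub}$ for the concept and role names, the individual names, and the subconcepts of an expression. For a word $w=r_1\cdots r_n$ of role names, $\forall w.C$ abbreviates $\forall r_1.\cdots\forall r_n.C$, and $\exists w^-.C$ abbreviates $\exists r_n^-.\cdots\exists r_1^-.C$.

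For $O\subseteq\{\neg,\sqcup,\exists,\forall\}$, the *$O$-concepts* are built from concept names, $\top$ and $\bot$ using $\sqcap$ and the constructors in $O$. Negation applies only to concept names, and there are no inverse roles. Thus $\{\exists\}$ gives $\mathcal{EL}_\bot$, $\{\neg,\exists,\forall\}$ gives $\mathcal{ALE}$, and all four constructors give $\mathcal{ALC}$ in negation normal form.

The following is Koopmann's definition, with the language of the hypothesis separated from that of the KB.

**Definition 1.** An *$\mathcal L$ abduction problem* $\langle\mathcal K,\Phi,\Sigma\rangle$ consists of an $\mathcal L$ KB $\mathcal K$, a nonempty $\mathcal L$ ABox $\Phi$, and a finite set $\Sigma$ of concept and role names. A KB $\mathcal H$ is a *hypothesis* if

$$\textbf{A1}\ \ \mathcal K\cup\mathcal H\not\models\bot,\qquad \textbf{A2}\ \ \mathcal K\cup\mathcal H\models\Phi,\qquad \textbf{A3}\ \ \mathsf{sig}(\mathcal H)\subseteq\Sigma.$$

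It is an *$O$-hypothesis* if it is an ABox whose concepts are $O$-concepts. An individual name is *fresh* if it is not in $\mathsf{ind}(\mathcal K\cup\Phi)$.

**Theorem 1.** *Let $\mathcal{EL}_\bot\subseteq\mathcal L\subseteq\mathcal{ALC}$, $O\subseteq\{\neg,\sqcup,\exists,\forall\}$ and $k\in\{1,2,\dots,\infty\}$, and fix whether fresh individuals are allowed. For $\mathcal L$ abduction problems with at most $k$ role names in $\Sigma$, the existence of an $O$-hypothesis is undecidable if and only if $\forall\in O$, $\sqcup\notin O$, and at least one of the following holds:*

- *(a) $k\ge2$;*
- *(b) fresh individuals are allowed;*
- *(c) $\exists\in O$.*

The undecidability results extend to Horn-$\mathcal{ALCI}$, which we define as Jung et al. [2019] define Horn-$\mathcal{ALC}$. With $R$ ranging over role names and their inverses, *positive* concepts $P$ and *Horn* concepts $C$ are given by

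$$P::=\top\mid\bot\mid A\mid P\sqcap P\mid P\sqcup P\mid\exists R.P,$$
$$C::=\top\mid\bot\mid A\mid C\sqcap C\mid\neg P\sqcup C\mid\exists R.C\mid\forall R.C.$$

A *Horn KB* consists of CIs $P\sqsubseteq C$ and assertions $C(a)$, $r(a,b)$. A *Horn hypothesis* is a hypothesis that is a Horn KB, so it may contain CIs and fresh individuals. Every $\mathcal{EL}_\bot$ KB is Horn. Reading $\neg A$ as $\neg A\sqcup\bot$, so is every $O$-hypothesis with $\sqcup\notin O$.

## 3 Abduction without Disjunction

In the introductory example, a hypothesis could constrain the main feed only by constraining all feeds, and without disjunction it had to say the same about each. We first turn this into a general tool: an $\mathcal{EL}_\bot$ KB can force a Horn hypothesis to commit to one concept from a prescribed grammar.

A *concept grammar* $G$ has finitely many *nonterminals*, which are concept names and include $\mathsf{Goal}$, and finitely many *productions* $Q\to E$. Here $Q$ is a nonterminal, and $E$ is built from concept names and nominals $\{c\}$ using $\sqcap$, $\exists r$ and $\forall r$. Let $L(E)$ be the set of concepts without nonterminals that can be derived from $E$, and let $L(G)=L(\mathsf{Goal})$.

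Let $\mathcal K_0$ be an $\mathcal{EL}_\bot$ KB that contains no nonterminals and is *serial*, meaning that it entails $\top\sqsubseteq\exists r.\top$ for every role name $r$ in $G$. Take new concept names $Z$ and $\mathsf{Is}_c$. Obtain $E^\sharp$ from $E$ by replacing each $\{c\}$ by $\mathsf{Is}_c$ and, recursively, each $\forall r.D$ by $\exists r.(Z\sqcap D^\sharp)$. Put

$$\mathcal K=\mathcal K_0\cup\{\top\sqsubseteq\exists r.Z\mid r\text{ in }G\}\cup\{\mathsf{Is}_c(c)\mid\{c\}\text{ in }G\}\cup\{E^\sharp\sqsubseteq Q\mid Q\to E\text{ in }G\}.$$

We call $Z$, the names $\mathsf{Is}_c$ and the nonterminals *hidden*, and let $\Sigma$ contain all other names of $\mathcal K$. This defines an $\mathcal{EL}_\bot$ abduction problem $\mathfrak A(\mathcal K_0,G)=\langle\mathcal K,\{\mathsf{Goal}(a)\},\Sigma\rangle$.

**Lemma 1.**

1. *Let $\mathcal H$ be a KB over $\Sigma$. If $\mathcal K_0\cup\mathcal H$ is consistent and entails $C(a)$ for some $C\in L(G)$, then $\mathcal H$ is a hypothesis for $\mathfrak A(\mathcal K_0,G)$.*
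2. *If $\mathfrak A(\mathcal K_0,G)$ has a Horn hypothesis, then $\mathcal K_0\cup\{C(a)\}$ is consistent for some $C\in L(G)$.*

*Proof.* (1) A model of $\mathcal K_0\cup\mathcal H$ becomes a model of $\mathcal K\cup\mathcal H$ if we make the hidden names true everywhere. Moreover, $\mathcal K\models E\sqsubseteq E^\sharp$ by induction on $E$. Hence $\mathcal K\models E\sqsubseteq Q$ for every production, and by monotonicity $\mathcal K\models C\sqsubseteq Q$ for all $C\in L(Q)$. This gives A2.

(2) Let $\mathcal H$ be a Horn hypothesis and $\mathcal I$ a model of $\mathcal K\cup\mathcal H$. We build a second model from subsets of $\Delta^{\mathcal I}$, following the set-based simulations of Kurtonina and de Rijke [1999] and Jung et al. [2019].

For nonempty $X,Y\subseteq\Delta^{\mathcal I}$, write $X\Rightarrow_RY$ if every element of $X$ has an $R$-successor in $Y$ and every element of $Y$ has an $R$-predecessor in $X$. Let $R[X]$ be the set of all $R$-successors of elements of $X$. The domain of $\mathcal J$ consists of the pairs $(X,f)$ with $\emptyset\ne X\subseteq\Delta^{\mathcal I}$ and a *flag* $f\in\{0,1,2\}$. We set:

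- $b^{\mathcal J}=(\{b^{\mathcal I}\},0)$ for individual names $b$;
- $(X,f)\in A^{\mathcal J}$ iff $X\subseteq A^{\mathcal I}$, for concept names $A$ that are not hidden;
- $((X,f),(Y,g))\in r^{\mathcal J}$ iff $X\Rightarrow_rY$ and one of the following holds: $g=0$; $f=2$; or both $g=1$ and $Y=r[X]$.

Every $R$-edge from $(X,f)$ to $(Y,g)$ satisfies $X\Rightarrow_RY$. Conversely, if $X\Rightarrow_RY$, then $(X,f)$ has an $R$-successor $(Y,g)$: take $g=0$ if $R$ is a role name, and $g=2$ if it is an inverse role.

For concepts without hidden names, we claim:

- (i) if $P$ is positive and $(X,f)\in P^{\mathcal J}$, then $X\subseteq P^{\mathcal I}$;
- (ii) if $C$ is Horn and $X\subseteq C^{\mathcal I}$, then $(X,f)\in C^{\mathcal J}$.

Claim (i) is a direct induction. In the induction for (ii), the case $\bot$ holds because $X\neq\emptyset$. For $\neg P\sqcup C$, if $(X,f)\in P^{\mathcal J}$, then (i) gives $X\subseteq P^{\mathcal I}$ and hence $X\subseteq C^{\mathcal I}$. For $\forall R.C$, every $Y$ with $X\Rightarrow_RY$ is contained in $C^{\mathcal I}$. For $\exists R.C$, we have $X\Rightarrow_RR[X]\cap C^{\mathcal I}$. The other cases are immediate. Role assertions hold by construction, so (i) and (ii) give $\mathcal J\models\mathcal K_0\cup\mathcal H$.

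Now interpret the hidden names. Let $Z^{\mathcal J}$ contain the elements with flag 1, and let $\mathsf{Is}_c^{\mathcal J}=\{c^{\mathcal J}\}$. For a nonterminal $Q$, let

$$Q^{\mathcal J}=\{(X,f)\mid f=2,\text{ or }X\subseteq C^{\mathcal I}\text{ for some }C\in L(Q)\}.$$

By seriality, $X\Rightarrow_rr[X]$ for $r$ in $G$, so $\mathcal J\models\top\sqsubseteq\exists r.Z$. The CIs $E^\sharp\sqsubseteq Q$ follow from a third claim:

- (iii) if $f\ne2$ and $(X,f)\in(E^\sharp)^{\mathcal J}$, then $X\subseteq C^{\mathcal I}$ for some $C\in L(E)$.

We use induction on $E$. Names, nominals and conjunctions are immediate. If $E$ is $\exists r.D$ or $\forall r.D$, then $(X,f)$ has an $r$-successor $(Y,g)$ in $(D^\sharp)^{\mathcal J}$. Since $f\ne2$, also $g\ne2$, so $Y\subseteq C^{\mathcal I}$ for some $C\in L(D)$. In the first case, $X\Rightarrow_rY$ gives $X\subseteq(\exists r.C)^{\mathcal I}$. In the second case, the successor can be chosen in $Z^{\mathcal J}$, so $Y=r[X]$ and $X\subseteq(\forall r.C)^{\mathcal I}$.

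Thus $\mathcal J\models\mathcal K\cup\mathcal H$. By A2, $a^{\mathcal J}\in\mathsf{Goal}^{\mathcal J}$, which means that $a^{\mathcal I}\in C^{\mathcal I}$ for some $C\in L(G)$. ∎

We reduce from tiling a rectangle of unspecified size. A *tiling system* consists of a finite set $\Theta$ of tiles, sets $\Theta_f\subseteq\Theta_b\subseteq\Theta$ of *final* and *border* tiles, and relations $\mathit{Hor},\mathit{Ver}\subseteq\Theta^2$. We require that each pair in $\mathit{Ver}$ consists of two border tiles or of two non-border tiles. A *row* is a word in $(\Theta\setminus\Theta_b)^*\Theta_b$ whose consecutive letters are related by $\mathit{Hor}$. It is *final* if it ends in a final tile. A *tiling for* $u\in(\Theta\setminus\Theta_b)^+$ is a sequence $y_0,\dots,y_h$ of rows of equal length such that $y_0$ starts with $u$, $y_h$ is final, and corresponding letters of consecutive rows are related by $\mathit{Ver}$.

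We fix a tiling system for which it is undecidable whether a given $u$ has a tiling. The usual encoding of a Turing machine with undecidable halting problem provides one [van Emde Boas, 1997]. There, $u$ is the initial configuration followed by a padding tile, border tiles mark the right end of the tape, and a final tile appears when the machine has accepted and moved to that end.

We may assume that every tiling can be extended by a further final row. To achieve this, add a non-border tile $\circ$ and a final tile $\bullet$. Put $(\circ,\circ)$ and $(\circ,\bullet)$ into $\mathit{Hor}$. Put $(t,\circ)$ for all non-border $t$, and $(t,\bullet)$ for all final $t$, into $\mathit{Ver}$. The new rows have the form $\circ\cdots\circ\bullet$ and can only follow final rows.

The first two reductions share some notation. Let $y_0,\dots,y_h$ be rows, not necessarily of equal length. Write $x_1\cdots x_\ell$ for their concatenation, and let $m=|y_0|$. We use concept names $A_t^i$ for $t\in\Theta$, with superscripts read modulo 3. If position $p$ lies in $y_i$, we put $B_p=A^i_{x_p}$. The vertical condition is checked by

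$$A_t^i\sqcap A_{t'}^{i+1}\sqsubseteq\bot\qquad\text{for all }i\text{ and all }(t,t')\notin\mathit{Ver}.\tag{V}$$

The hypothesis will write $B_1,B_2,\dots$ along the paths that leave $a$. If two paths from $a$ meet, and their lengths differ by $m$, then $B_p$ and $B_{p+m}$ land on the same element, where (V) compares them. In the first reduction, a loop in the data supplies the longer path.

**Theorem 2.** *There are an $\mathcal{EL}_\bot$ TBox $\mathcal T$, a signature $\Sigma$ with two role names, and flat ABoxes $\mathcal A_u$ computable from $u$, such that the following are equivalent for $\langle\mathcal T\cup\mathcal A_u,\{\mathsf{Goal}(a)\},\Sigma\rangle$:*

1. *$u$ has a tiling;*
2. *some hypothesis consists of assertions $(\forall w.A)(a)$ with $A$ a concept name;*
3. *some hypothesis is an $\mathcal{ELI}$ TBox;*
4. *there is a Horn hypothesis.*

*Proof.* For $u=u_1\cdots u_n$, the ABox $\mathcal A_u$ contains

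$$\mathsf{Root}(a),\quad s(a,c),\quad s(a,b_1),\quad r(b_{n+1},b_{n+1}),\quad s(b_{n+1},c),$$

as well as $r(b_p,b_{p+1})$ and $\mathsf{In}_{u_p}(b_p)$ for $1\le p\le n$. Let $\mathcal K_0$ consist of $\mathcal A_u$, the CIs (V), $\top\sqsubseteq\exists r.\top\sqcap\exists s.\top$, and $\mathsf{In}_t\sqcap A^0_{t'}\sqsubseteq\bot$ for all $t\ne t'$. The grammar $G$ is

$$\begin{aligned}
\mathsf{Goal}&\to\forall s.Q_t^0&&(t\in\Theta),\\
Q_t^i&\to A_t^i\sqcap\forall r.Q_{t'}^i&&(t\notin\Theta_b,\ (t,t')\in\mathit{Hor}),\\
Q_t^i&\to A_t^i\sqcap\forall s.Q_{t'}^{i+1}&&(t\in\Theta_b,\ t'\in\Theta),\\
Q_t^i&\to A_t^i&&(t\in\Theta_f).
\end{aligned}$$

We use $\mathfrak A(\mathcal K_0,G)$, whose CIs and signature do not depend on $u$. The concepts in $L(G)$ correspond to the sequences of rows that end in a final row. Put $w_1=s$, and let $w_{p+1}$ be $w_ps$ if $x_p$ is a border tile and $w_pr$ otherwise. The concept for the sequence is then equivalent to

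$$\forall w_1.B_1\sqcap\dots\sqcap\forall w_\ell.B_\ell.\tag{C}$$

*1 implies 2 and 3.* Given a tiling, consider

$$\mathcal H=\{(\forall w_p.B_p)(a)\mid p\le\ell\},\qquad\mathcal H'=\{\exists w_p^-.\mathsf{Root}\sqsubseteq B_p\mid p\le\ell\}.$$

Together with $\mathcal K_0$, each entails that $a$ satisfies (C). By Lemma 1, it remains to find a model of $\mathcal K_0\cup\mathcal H\cup\mathcal H'$.

View $\mathcal A_u$ as an interpretation. Extend $c$ to an infinite chain $c=c_1,c_2,\dots$ with an $r$-edge and an $s$-edge from each $c_p$ to $c_{p+1}$. Add a sink with both loops, and use it for every successor that is still missing. Since $m>n$, the element $a$ has exactly two $w_p$-successors. One is $c_p$. The other is $b_{\min(p,n+1)}$ if $p\le m$, and $c_{p-m}$ otherwise. Put these two elements into $B_p$, for each $p\le\ell$.

The $b_p$ receive only names with superscript 0, and for $p\le n$ only $A^0_{u_p}$. Each $c_p$ receives at most $B_p$ and $B_{p+m}$, which satisfy (V). So all axioms hold.

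*Each of 2 and 3 implies 4*, since these hypotheses are Horn.

*4 implies 1.* By Lemma 1, there are a sequence of rows ending in a final row and a model of $\mathcal K_0$ in which $a$ satisfies (C). For $p=1,\dots,n$ in turn, position $p$ lies in $y_0$ and $w_p=sr^{p-1}$ leads from $a$ to $b_p$. This forces $x_p=u_p$, which is not a border tile. So $y_0$ starts with $u$, and $m>n$. In particular, both $s$ and $w_ms=sr^{m-1}s$ lead from $a$ to $c$.

We show by induction on $p\le\ell-m$ that $w_{p+m}=w_mw_p$, and that position $p+m$ lies one row after position $p$. This holds for $p=1$. Assume it for $p$, and write $w_p=sv$. By seriality, $c$ has a $v$-successor. This element is both a $w_p$-successor and a $w_{p+m}$-successor of $a$, so it satisfies $B_p\sqcap B_{p+m}$. By (V), $(x_p,x_{p+m})\in\mathit{Ver}$. Hence both or neither of these tiles are border tiles, which gives the claim for $p+1$.

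It follows that the border tiles occur exactly at the multiples of $m$, and that the rows form a tiling. ∎

Abduction is therefore undecidable for every hypothesis language between those in items 2 and 4. In Koopmann's original setting, where KB and hypothesis share one language, this covers $\mathcal{ALE}$ and Horn-$\mathcal{ALC}$.

The reduction uses a second role to tell a path when to leave the loop. With a single role, fresh individuals can supply the longer path instead.

**Theorem 3.** *From $u$ one can compute an $\mathcal{EL}_\bot$ abduction problem with one role name, whose only role assertion is $r(a,c)$, such that the following are equivalent:*

1. *$u$ has a tiling;*
2. *some hypothesis consists of assertions $(\forall r^p.A)(a)$ and flat assertions, possibly with fresh individuals;*
3. *there is a Horn hypothesis.*

*Proof.* Let $\mathcal K_0$ consist of $r(a,c)$, $\top\sqsubseteq\exists r.\top$, the CIs (V), and

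$$\mathsf{Mid}\sqcap A_t^0\sqsubseteq\bot\quad(t\in\Theta_b),\qquad\mathsf{Last}\sqcap A_t^0\sqsubseteq\bot\quad(t\notin\Theta_b).$$

Put $D_1=\exists r.(\mathsf{Last}\sqcap\exists r.\{c\})$ and $D_{j+1}=\exists r.(\mathsf{Mid}\sqcap D_j)$. Let $G$ generate the concepts

$$D_j\sqcap\forall r.(B_1\sqcap\forall r.(B_2\sqcap\dots\sqcap\forall r.B_\ell))$$

for all $j\ge1$ and all sequences of rows in which $y_0$ starts with $u$ and $y_h$ is final. Such a grammar is computable from $u$, since the words $B_1\cdots B_\ell$ form a regular language. We use $\mathfrak A(\mathcal K_0,G)$.

Given a tiling, take fresh individuals $d_1,\dots,d_m$. Let $\mathcal H$ assert an $r$-path $a,d_1,\dots,d_m,c$, together with $\mathsf{Mid}(d_p)$ for $p<m$, $\mathsf{Last}(d_m)$, and $(\forall r^p.B_p)(a)$ for $p\le\ell$. Then $\mathcal H$ entails that $a$ satisfies a concept in $L(G)$. For a model of $\mathcal K_0\cup\mathcal H$, take the flat assertions and extend $c$ to an infinite chain $c=c_1,c_2,\dots$. Label $d_p$ with $B_p$, and $c_p$ with $B_p$ and $B_{p+m}$ as far as these are defined. By Lemma 1, $\mathcal H$ is a hypothesis, and it is Horn.

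Conversely, suppose there is a Horn hypothesis. Lemma 1 gives a model of $\mathcal K_0$ in which $a$ satisfies one of the generated concepts. Let $a,d_1,\dots,d_j,c$ be a path witnessing $D_j$. If $j<m$, then $d_j$ satisfies $\mathsf{Last}\sqcap B_j$. If $j>m$, then $d_m$ satisfies $\mathsf{Mid}\sqcap B_m$. Both contradict $\mathcal K_0$, so $j=m$. For $p\le\ell-m$, an $r^{p-1}$-successor of $c$ therefore satisfies $B_p\sqcap B_{p+m}$. As in Theorem 2, induction on $p$ shows that position $p+m$ lies one row after position $p$ and that $(x_p,x_{p+m})\in\mathit{Ver}$. So the rows form a tiling. ∎

If existential restrictions are available, no data is needed at all. We use the interplay of $\exists$ and $\forall$ that makes $\mathcal{ALE}$ intractable [Donini et al., 1992]. One conjunct of the hypothesis chooses successors at even depths and writes the even rows. A second chooses successors at odd depths and writes the odd rows. Without disjunction, neither can react to the choices of the other.

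**Theorem 4.** *From $u$ one can compute an $\mathcal{EL}_\bot$ abduction problem with one role name, whose KB is a TBox, such that the following are equivalent:*

1. *$u$ has a tiling;*
2. *there is an $\{\exists,\forall\}$-hypothesis of the form $\{C(a)\}$;*
3. *there is a Horn hypothesis.*

*Proof.* Abbreviate $\forall r.\exists r.C$ by $\bigcirc C$. For nonempty words of tiles and nonempty lists of rows, define

$$W(t)=A_t,\qquad W(tv)=A_t\sqcap\bigcirc W(v),$$
$$U(y)=\mathsf{Sp}\sqcap\bigcirc W(y),\qquad U(y,y',\dots)=\mathsf{Sp}\sqcap\bigcirc W(y)\sqcap\bigcirc U(y',\dots).$$

Let $G$ generate the concepts

$$U(y_0,y_2,\dots,y_{2p})\sqcap\exists r.U(y_1,y_3,\dots,y_{2q+1})$$

where $p,q\ge0$, $y_0$ starts with $u$, and $y_{2p}$ and $y_{2q+1}$ are final. The condition on each row is regular, so such a grammar is computable. We write $U_i$ for the subconcept $U(y_i,y_{i+2},\dots)$. Let $\mathcal K_0$ consist of $\top\sqsubseteq\exists r.\top$ and

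$$\begin{aligned}
A_t\sqcap\exists r.A_{t'}&\sqsubseteq\mathsf{Err}&&((t,t')\notin\mathit{Ver}),\\
A_t\sqcap\exists r.(A_{t'}\sqcap\exists r.\mathsf{Err})&\sqsubseteq\mathsf{Err}&&(t,t'\in\Theta),\\
\mathsf{Sp}\sqcap\exists r.(\mathsf{Sp}\sqcap\exists r.\mathsf{Err})&\sqsubseteq\bot.
\end{aligned}$$

Call an $r$-path *bad* if its elements satisfy, in this order,

$$\mathsf{Sp},\ \mathsf{Sp},\ A_{t_1},\ A_{t_1'},\ \dots,\ A_{t_j},\ A_{t_j'}\qquad\text{with }(t_j,t_j')\notin\mathit{Ver}.$$

Models of $\mathcal K_0$ have no bad paths. Conversely, a serial interpretation without bad paths becomes a model of $\mathcal K_0$ when $\mathsf{Err}$ is interpreted minimally. We use $\mathfrak A(\mathcal K_0,G)$. Clearly 2 implies 3.

*3 implies 1.* By Lemma 1, $a$ satisfies a generated concept $U_0\sqcap\exists r.U_1$ in some model of $\mathcal K_0$. Observe that if $d$ satisfies $\bigcirc C$, then any path ending in $d,e$ can be extended by an instance of $C$.

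Let $h=\min(2p,2q+1)$. The observation gives a path $d_0,\dots,d_h$ with $d_i$ in $U_i$. For $i<h$, it also lets us extend $d_i,d_{i+1}$ by instances of $W(y_i)$ and $W(y_{i+1})$, and then by instances of the concepts for their successive suffixes, alternately. No initial part of this path from $d_i$ is bad. So corresponding letters of $y_i$ and $y_{i+1}$ are related by $\mathit{Ver}$, up to the end of the shorter row. At that position both rows have a border tile, so their lengths agree. Thus $y_0,\dots,y_h$ is a tiling.

*1 implies 2.* Take a tiling $y_0,\dots,y_h$ with $h\geq1$ whose last two rows are final. Then $C=U_0\sqcap\exists r.U_1$ belongs to $L(G)$. By Lemma 1, it suffices to satisfy $C$ in a model of $\mathcal K_0$.

The *blocks* are $\top$, the $U_i$, and the $W(v)$ for nonempty suffixes $v$ of the rows. The *continuations* of a block are the $D$ such that $\bigcirc D$ is one of its conjuncts. If there is no such $D$, its only continuation is $\top$.

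Our domain consists of the finite sequences $D_0\cdots D_k$ of blocks in which $D_0=U_0$, $D_1=U_1$ if $k\ge1$, and each $D_{j+2}$ is a continuation of $D_j$. The role $r$ extends a sequence by one block. A sequence belongs to a concept name iff that name is a conjunct of its last block. This interpretation is serial. Every sequence satisfies its last block, by induction on that block: if $\bigcirc D$ is a conjunct of $D_k$, then each successor of $D_0\cdots D_k$ can be extended by $D$. So the root satisfies $C$.

If $D_j$ has the conjunct $\mathsf{Sp}$, then $D_j=U_j$. Hence a path labelled $\mathsf{Sp},\mathsf{Sp},A_{t_1},A_{t_1'},\dots$ passes through $U_i,U_{i+1},W(y_i),W(y_{i+1})$ for some $i$, and then through the suffixes of these two rows alternately. Such a path is not bad. ∎

If $\forall\in O$ and $\sqcup\notin O$, then Theorems 2, 3 and 4 establish cases (a), (b) and (c) of Theorem 1. They leave open whether it helps to know a disjunctive explanation in advance. It does not.

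**Corollary 1.** *The existence of an $\mathcal{ALE}$ ABox hypothesis, and that of a Horn hypothesis, are undecidable for $\mathcal{EL}_\bot$ abduction problems that have the hypothesis $\{(\forall g.(\mathsf{Left}\sqcup\mathsf{Right}))(a)\}$. For these problems, no computable function bounds the size of the smallest hypothesis of either kind when one exists.*

*Proof.* In the proof of Theorem 2, add to $\mathcal K_0$ the CIs

$$\top\sqsubseteq\exists g.\mathsf{Left}\sqcap\exists g.\mathsf{Right},\qquad\mathsf{Left}\sqcap\mathsf{Right}\sqsubseteq\bot,\tag{LR}$$

and add to $G$ the productions $\mathsf{Goal}\to\forall g.\mathsf{Left}$ and $\mathsf{Goal}\to\forall g.\mathsf{Right}$. The two new concepts are unsatisfiable with respect to (LR). The model built from a tiling extends to (LR): put $a$ into $\mathsf{Left}$ and $c$ into $\mathsf{Right}$, and make them the $g$-successors of every element. So the equivalences of Theorem 2 persist.

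The same model with all $A_t^i$ empty shows that the disjunctive assertion satisfies A1 for every $u$. It satisfies A2 because $a$ has a $g$-successor in $Z$. Finally, a computable size bound would let us test all candidates. ∎

For $\mathcal{ALC}$ KBs, even the signature restriction is unnecessary. Following an idea of Lutz and Wolter [2012], we replace the hidden names by complex concepts that a hypothesis cannot enforce.

**Theorem 5.** *Let $\forall\in O$ and $\sqcup\notin O$. With or without fresh individuals, the existence of an $O$-hypothesis is undecidable for $\mathcal{ALC}$ abduction problems with $\Sigma=\mathsf{sig}(\mathcal K\cup\Phi)$.*

*Proof.* Start from the problem in Theorem 2. For each hidden name $Q$, including $Z$, take a new role name $g_Q$ and add (LR) for $g_Q$. Replace $Q$ throughout the KB and the observation by $\widehat Q=\forall g_Q.(\mathsf{Left}\sqcup\mathsf{Right})$. Call the new KB $\widehat{\mathcal K}$.

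If $u$ has a tiling, the ABox $\mathcal H$ from Theorem 2 is still a hypothesis. Indeed, entailment is preserved by the substitution, and extending the model as in Corollary 1 makes every $\widehat Q$ true everywhere.

Conversely, let $\mathcal H$ be an $O$-hypothesis and $\mathcal I\models\widehat{\mathcal K}\cup\mathcal H$. Construct $\mathcal J$ as in Lemma 1. Omit flag 2, which was needed only for inverse roles. Restrict $Z^{\mathcal J}$ to those $(X,1)$ for which $X$ meets $\widehat Z^{\mathcal I}$. All sets $r[X]$ and $s[X]$ do so, and hence $\mathcal J$ still satisfies the original KB.

For each hidden $Q$ and each $(X,f)\in Q^{\mathcal J}$, we can now pick $x\in X\cap\widehat Q^{\mathcal I}$. For nonterminals this is because $X\subseteq C^{\mathcal I}\subseteq\widehat Q^{\mathcal I}$ for some $C\in L(Q)$. Replace the $g_Q$-successors of $(X,f)$ by the elements $(\{y\},0)$, where $y$ ranges over the $g_Q$-successors of $x$. Then $(X,f)$ satisfies $\widehat Q$. An element $(X,f)\notin Q^{\mathcal J}$ keeps its successor $(g_Q[X],0)$, which is in neither $\mathsf{Left}$ nor $\mathsf{Right}$. Thus $\widehat Q^{\mathcal J}=Q^{\mathcal J}$.

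Claim (i) of Lemma 1 remains true for concepts without the roles $g_Q$. Claim (ii) remains true for all $\mathcal{ALE}$ concepts: at a modified element, the cases $\exists g_Q.C$ and $\forall g_Q.C$ follow from $x\in X$. Hence $\mathcal J\models\widehat{\mathcal K}\cup\mathcal H$. By A2, $a^{\mathcal J}\in\mathsf{Goal}^{\mathcal J}$, so $a^{\mathcal I}$ satisfies a concept in $L(G)$. As in Theorem 2, $u$ has a tiling. ∎

## 4 Decidable Hypothesis Languages

We now prove the other half of Theorem 1. Fix an $\mathcal{ALC}$ abduction problem $\langle\mathcal K,\Phi,\Sigma\rangle$, written using only $\top,\bot,\neg,\sqcap,\exists$. Let $\mathcal T$ be the set of CIs in $\mathcal K$, and let $N=\mathsf{ind}(\mathcal K\cup\Phi)$. By adding tautologies, we may assume that all concept names in $\Sigma$ occur in $\mathcal K$.

We may also assume that $\Phi$ has no role assertions. A consistent $\mathcal{ALC}$ KB entails only the role assertions it contains. So if $r(a,b)\in\Phi\setminus\mathcal K$ and $r\notin\Sigma$, there is no hypothesis, and otherwise we can move $r(a,b)$ to $\mathcal K$.

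The *type* of an element is the set of concepts in $\mathsf{sub}(\mathcal K\cup\Phi)$ that it satisfies. For a concept $C$, let $S(C)$ be the set of types of instances of $C$ in models of $\mathcal T$, and let $T=S(\top)$. These sets are computable. Write $\tau\to_r\tau'$ if $D\in\tau'$ implies $\exists r.D\in\tau$, for all $\exists r.D\in\mathsf{sub}(\mathcal K\cup\Phi)$.

We repeatedly use the following standard *type construction*. Take a disjoint union of models of $\mathcal T$. Add new elements with prescribed types from $T$, and put each into the concept names of its type. Add edges that start at new elements and respect $\to_r$, so that every $\exists r.D$ in the type of a new element has an $r$-successor whose type contains $D$. By induction on concepts, every element then has its intended type, so the result is a model of $\mathcal T$. The old elements satisfy the same $\mathcal{ALC}$ concepts as before. A witness of a suitable type always exists in some model of $\mathcal T$, because the prescribed types are realised.

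A map $\chi$ from a superset of $N$ to $T$ *fits $\mathcal K$* if $C\in\chi(a)$ for all $C(a)\in\mathcal K$ and $\chi(a)\to_r\chi(b)$ for all $r(a,b)\in\mathcal K$. It *violates $\Phi$* if $C\notin\chi(a)$ for some $C(a)\in\Phi$.

An ABox $\mathcal H$ is *saturated* if:

- with $(C\sqcap D)(d)$, it contains $C(d)$ and $D(d)$;
- with $(C\sqcup D)(d)$, it contains $C(d)$ or $D(d)$;
- with $(\forall r.C)(d)$, it contains $C(e)$ for all $r(d,e)\in\mathcal K\cup\mathcal H$.

Any $O$-hypothesis $\mathcal H$ can be saturated: fix a model of $\mathcal K\cup\mathcal H$, and add all assertions $C(d)$ true in it with $C\in\mathsf{sub}(\mathcal H)$ and $d\in N\cup\mathsf{ind}(\mathcal H)$. Let $\mathcal H_d$ be the conjunction of the concepts that $\mathcal H$ asserts of $d$. The next lemma is a form of the precompletion technique [Hollunder, 1996].

**Lemma 2.** *Let $\mathcal H$ be a saturated ABox of $O$-concepts over $\Sigma$. A map $\chi:N\cup\mathsf{ind}(\mathcal H)\to T$ gives the types of these individuals in some model of $\mathcal K\cup\mathcal H$ iff it fits $\mathcal K$, $\chi(d)\in S(\mathcal H_d)$ for all $d$, and $\chi(d)\to_r\chi(e)$ for all $r(d,e)\in\mathcal H$.*

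*Proof.* The conditions are clearly necessary. Conversely, for each $d$ take a model of $\mathcal T$ with an instance $d'$ of $\mathcal H_d$ of type $\chi(d)$. To their disjoint union, add each $d$ as a new element with the concept names and successors of $d'$. Add the edges asserted in $\mathcal K\cup\mathcal H$. By the type construction, we obtain a model of $\mathcal K$ in which $d$ has type $\chi(d)$.

Each $C(d)\in\mathcal H$ holds, by induction on $C$. Literals, $\top$ and existential restrictions are inherited from $d'$, and $C=\bot$ cannot occur. Conjunctions and disjunctions follow from saturation. For $C=\forall r.D$, the successors of $d'$ satisfy $D$, and the named successors do so by saturation and induction. ∎

We first treat the case in which none of (a), (b) and (c) holds.

**Theorem 6.** *Let $O\subseteq\{\neg,\forall\}$. For $\mathcal{ALC}$ abduction problems with at most one role name in $\Sigma$, the existence of an $O$-hypothesis without fresh individuals is decidable.*

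*Proof.* If $\Sigma$ has no role name, there are finitely many candidates up to equivalence. Otherwise, let $r$ be its role name. Since $\forall$ distributes over $\sqcap$, we may assume that a hypothesis $\mathcal H$ is saturated and that its concept assertions have the form $(\forall r^j.L)(a)$, where $L$ is a literal or $\bot$ and $0\le j\le k$. Let $\lambda_j(a)$ be the set of these $L$. Saturation says that $\lambda_{j+1}(a)\subseteq\lambda_j(b)$ whenever $r(a,b)\in\mathcal K\cup\mathcal H$.

Put $C_{a,k+1}=\top$, and let $C_{a,j}$ be the conjunction of $\lambda_j(a)$ and $\forall r.C_{a,j+1}$. Then $C_{a,0}$ is equivalent to $\mathcal H_a$. By the type construction, $\tau\in S(C_{a,j})$ iff $\tau$ agrees with $\lambda_j(a)$ and each $\exists r.D\in\tau$ has some $\tau'\in S(C_{a,j+1})$ with $D\in\tau'$ and $\tau\to_r\tau'$. So $S(C_{a,j})$ depends only on $\lambda_j(a)$ and $S(C_{a,j+1})$.

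Suppose that the tuple $(\lambda_j(a),S(C_{a,j}))_{a\in N}$ is the same at positions $j<j'$. Delete $\lambda_j,\dots,\lambda_{j'-1}$ from the sequence. The resulting ABox is saturated and has the same sets $S(\mathcal H_a)$. By Lemma 2, it is again a hypothesis. So $k$ can be bounded by the number of such tuples, which leaves finitely many candidates. ∎

**Theorem 7.** *Let $\sqcup\in O$ or $\forall\notin O$. For $\mathcal{ALC}$ abduction problems, the existence of an $O$-hypothesis is decidable, both with and without fresh individuals.*

For the full set of constructors, decidability is due to Koopmann [2021]. Our proof covers all twelve sets at once. It borrows the open nodes of his interpretation abstractions, but does not use his results. We represent hypotheses by finite graphs, and then show that a computable finite family of graphs suffices.

**Definition 2.** A *diagram* is a finite directed graph on a set $V\supseteq N$, whose edges are labelled with role names from $\Sigma$ and whose vertices $v$ carry types $\tau_v\in T$. Some vertices outside $N$ may be marked as *open*, and these have no outgoing edges. We require:

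- **D1** $\tau_v\to_r\tau_w$ for every $r$-edge $(v,w)$;
- **D2** if $v$ is not open, $r\in\Sigma$ and $\exists r.D\in\tau_v$, then $v$ has an $r$-successor $w$ with $D\in\tau_w$;
- **D3** the types fit $\mathcal K$, and every $r(a,b)\in\mathcal K$ with $r\in\Sigma$ is an edge.

We describe the vertices by characteristic concepts. Put $C_v^k=\top$ if $k=0$ or $v$ is open. For all other $v$, let $C_v^{k+1}$ be the conjunction of:

- the concept names in $\tau_v\cap\Sigma$ and, if $\neg\in O$, the negations of the other concept names in $\Sigma$;
- if $\exists\in O$, the concepts $\exists r.C_w^k$ for all $r$-edges $(v,w)$;
- if $\forall\in O$, the concepts $\forall r.\bigsqcup\{C_w^k\mid(v,w)\text{ is an }r\text{-edge}\}$ for all $r\in\Sigma$.

The empty disjunction is $\bot$. These are $O$-concepts because $\forall\in O$ implies $\sqcup\in O$, which is the only use of our assumption on $O$.

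For a type $\tau$ and a set $M$ of pairs $(r,X)$ with $X\subseteq T$, let $F(\tau,M)$ contain the $\tau'\in T$ such that:

- $\tau'$ contains the concept names in $\tau\cap\Sigma$ and, if $\neg\in O$, no others from $\Sigma$;
- if $\exists\in O$, each $(r,X)\in M$ has some $\tau''\in X$ with $\tau'\to_r\tau''$;
- if $\forall\in O$, each $\exists r.D\in\tau'$ with $r\in\Sigma$ has some $(r,X)\in M$ and $\tau''\in X$ with $D\in\tau''$ and $\tau'\to_r\tau''$.

For every vertex $v$ that is not open,

$$S(C_v^{k+1})=F\big(\tau_v,\{(r,S(C_w^k))\mid(v,w)\text{ is an }r\text{-edge}\}\big).$$

The inclusion from left to right is immediate. The converse is the type construction, using instances of the $C_w^k$ of the types $\tau''$ as successors, and arbitrary witnesses for the existential restrictions not covered by the last item.

Since $F$ is monotone in the sets $X$, the sets $S(C_v^k)$ decrease with $k$. They stabilise at computable sets $\Lambda(v)$. These equal $T$ at open vertices, and elsewhere satisfy

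$$\Lambda(v)=F\big(\tau_v,\{(r,\Lambda(w))\mid(v,w)\text{ is an }r\text{-edge}\}\big).\tag{F}$$

Being obtained by iteration from $T$, they form the greatest solution of these equations.

A *refutation* of a diagram is a map $\chi:V\to T$ that fits $\mathcal K$, violates $\Phi$, satisfies $\chi(v)\in\Lambda(v)$ for all $v$, and satisfies $\chi(v)\to_r\chi(w)$ for all $r$-edges $(v,w)$. An *$N$-refutation* is a map on $N$ that meets these conditions for the vertices and edges within $N$, with the same sets $\Lambda(a)$.

**Lemma 3.** *There is an $O$-hypothesis iff some diagram has no refutation. There is one without fresh individuals iff some diagram has no $N$-refutation. In both cases, the diagram can be chosen without open vertices.*

*Proof.* Given such a diagram, choose $k$ with $S(C_v^k)=\Lambda(v)$ for all $v$. Let $\mathcal H$ assert all edges and all $C_v^k(v)$, restricted to $N$ in the second case. By the type construction and D1–D3, the diagram extends to a model of $\mathcal K$ in which each $v$ has type $\tau_v$ and only open vertices gain successors for roles in $\Sigma$. By induction on $k$, each $v$ satisfies $C_v^k$ there. This gives A1. The types in a model of $\mathcal K\cup\mathcal H$ that falsifies $\Phi$ would form a refutation, or an $N$-refutation in the second case. This gives A2.

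Conversely, let $\mathcal H$ be an $O$-hypothesis. As a consistent $\mathcal{ALC}$ KB, $\mathcal K\cup\mathcal H$ has a finite model in which the names in $N\cup\mathsf{ind}(\mathcal H)$ denote distinct elements. Saturate $\mathcal H$ according to this model, and view the model as a diagram without open vertices.

If an $O$-concept $C$ over $\Sigma$ has role depth less than $k$ and holds at $v$, then $\models C_v^k\sqsubseteq C$, by induction on $C$. Hence $\Lambda(d)\subseteq S(\mathcal H_d)$ for all $d\in N\cup\mathsf{ind}(\mathcal H)$. By Lemma 2, a refutation would contradict A2. If $\mathcal H$ has no fresh individuals, so would an $N$-refutation. ∎

To obtain the finite family, we summarise each vertex by how its set $\Lambda(v)$ depends on the sets at $N$. Recording this dependency is necessary because paths can lead from $N$ back to $N$.

Fix types $\tau_a$ for $a\in N$, and order the maps $\beta:N\to2^T$ by pointwise inclusion. A *state* $q$ is either an individual $a\in N$, or a pair $(\tau_q,f_q)$ of a type and a monotone function from such maps to subsets of $T$. For $a\in N$, put $f_a(\beta)=\beta(a)$.

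A *star* $\sigma=(\tau,M)$ consists of a type $\tau$ and a set $M$ of pairs $(r,q)$, with $r\in\Sigma$ and $q$ a state. We require that $\tau\to_r\tau_q$ for all $(r,q)\in M$, and that each $\exists r.D\in\tau$ with $r\in\Sigma$ has some $(r,q)\in M$ with $D\in\tau_q$. The *state of $\sigma$* is $(\tau,f_\sigma)$, where

$$f_\sigma(\beta)=F\big(\tau,\{(r,f_q(\beta))\mid(r,q)\in M\}\big).$$

Let $n_1$ be the number of states and $n_2$ the number of stars. We build a graph with levels $0,\dots,n_1+1+|T|^{n_2}$, in which every vertex has a state $q$ and the type $\tau_q$.

- Level 0 contains each $a\in N$, with state $a$. It also contains one open vertex for each $\tau\in T$, with state $(\tau,\beta\mapsto T)$.
- Level $i+1$ contains one vertex for each star $(\tau,M)$ such that all states in $M$ occur on levels up to $i$. This vertex has the state of the star. For each $(r,q)\in M$, it has an $r$-edge to *every* vertex of state $q$ on those levels.

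The set of states seen so far grows with the level, and stays fixed once it fails to grow. It is therefore fixed from level $n_1$ on, and we call its members *reachable*. Each of the last $|T|^{n_2}+1$ levels has one vertex for every star over reachable states.

Finally, choose for each $a\in N$ a star $(\tau_a,M_a)$ over reachable states. For each $(r,q)\in M_a$, add an $r$-edge from $a$ to every vertex of state $q$. Conditions D1 and D2 hold by the definition of stars. If D3 holds as well, we call the result a *canonical diagram*. There are finitely many choices of the $\tau_a$ and $M_a$, so we can compute all canonical diagrams.

**Lemma 4.** *If a diagram without open vertices has no refutation, then some canonical diagram has none. The same holds for $N$-refutations.*

*Proof.* Let $\mathcal D$ be the given diagram, and use its types $\tau_a$. We assign states to its vertices. Put $q_a^k=a$ for $a\in N$. For $v\notin N$, put $q_v^0=(\tau_v,\beta\mapsto T)$, and let $q_v^{k+1}$ be the state of the star

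$$\big(\tau_v,\{(r,q_w^k)\mid(v,w)\text{ is an }r\text{-edge}\}\big).$$

By induction on $k$, these states are reachable and their functions decrease pointwise. So they stabilise at reachable states $q_v$. For every vertex $v$, let

$$\sigma_v=\big(\tau_v,\{(r,q_w)\mid(v,w)\text{ is an }r\text{-edge}\}\big).$$

If $v\notin N$, then $q_v$ is the state of $\sigma_v$. Let $\mathcal D^*$ be the graph built with the stars $\sigma_a$ for $a\in N$. It has the same edges within $N$ as $\mathcal D$, so it satisfies D3 and is a canonical diagram.

We compare the sets $\Lambda$ of $\mathcal D$ with the sets $\Lambda^*$ of $\mathcal D^*$. Let $\beta$ be the restriction of $\Lambda^*$ to $N$. By (F) and induction on the level, $\Lambda^*(v')=f_q(\beta)$ for every vertex $v'$ of $\mathcal D^*$ with state $q$. Applying (F) at $a\in N$ then gives $\beta(a)=f_{\sigma_a}(\beta)$. It follows that $v\mapsto f_{q_v}(\beta)$ solves (F) in $\mathcal D$. Since $\Lambda$ is the greatest solution,

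$$\Lambda^*(v')\subseteq\Lambda(v)\qquad\text{whenever }v'\text{ has state }q_v.\tag{I}$$

In particular, every $N$-refutation of $\mathcal D^*$ is one of $\mathcal D$.

Now suppose that $\chi^*$ is a refutation of $\mathcal D^*$. Among the last $|T|^{n_2}+1$ levels there are two, $i<j$, on which $\chi^*$ gives the same type to each star. Define maps $e_i,e_j$ from $\mathcal D$ to $\mathcal D^*$ that fix $N$ and send $v\notin N$ to the vertex for $\sigma_v$ on level $i$ and level $j$, respectively. Put

$$\chi(v)=\chi^*(e_i(v))=\chi^*(e_j(v)).$$

Then $\chi$ fits $\mathcal K$ and violates $\Phi$, and (I) gives $\chi(v)\in\Lambda(v)$. If $(v,w)$ is an $r$-edge of $\mathcal D$, then $(e_j(v),e_i(w))$ is an $r$-edge of $\mathcal D^*$, so $\chi(v)\to_r\chi(w)$. Thus $\chi$ is a refutation of $\mathcal D$. ∎

By Lemmas 3 and 4, it suffices to check whether some canonical diagram lacks a refutation, or an $N$-refutation if fresh individuals are excluded. This proves Theorem 7, and together with Theorem 6 it completes the proof of Theorem 1.

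The undecidable cases of Theorem 1 depend on the presence of $\bot$ in the KB language.

**Theorem 8.** *For $\mathcal{EL}$ abduction problems and every $O$, the existence of an $O$-hypothesis is decidable, both with and without fresh individuals.*

*Proof.* By Theorem 7, it suffices to turn any $(O\cup\{\sqcup\})$-hypothesis $\mathcal H$ into an $O$-hypothesis without fresh individuals. Put $C^0=\top$. Let $C^{j+1}$ be the conjunction of all concept names in $\Sigma$, and of those concepts $\exists r.C^j$ and $\forall r.C^j$ with $r\in\Sigma$ that $O$ allows. Choose $k$ larger than the role depth of $\mathcal H$. Let $\mathcal H^*$ contain $C^k(a)$ and $r(a,b)$ for all $a,b\in N$ and $r\in\Sigma$. The one-element interpretation in which all concept and role names are nonempty satisfies $\mathcal K\cup\mathcal H^*$.

For A2, fix a model $\mathcal I$ of $\mathcal K\cup\mathcal H$, and let $\mathcal J$ be any model of $\mathcal K\cup\mathcal H^*$. In $\mathcal J$, reinterpret the fresh individuals of $\mathcal H$ as $a^{\mathcal J}$ for some $a\in N$. An $\mathcal{EL}$ concept holds at $(d,e)$ in the product $\mathcal I\times\mathcal J$ iff it holds at both $d$ and $e$, so the product satisfies $\mathcal K$.

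Let $C$ be an $(O\cup\{\sqcup\})$-concept over $\Sigma$ of role depth less than $j$. If $d$ satisfies $C$ and $e$ satisfies $C^j$, then $(d,e)$ satisfies $C$, by induction on $C$. So the product also satisfies $\mathcal H$, and hence $\Phi$. By projection, $\mathcal J\models\Phi$. ∎

## 5 Outlook

By Theorem 2, a terminating and complete abduction procedure for $\mathcal{EL}_\bot$ KBs cannot offer nested value restrictions while staying within Horn-$\mathcal{ALCI}$. It can admit disjunction, or it can bound the size of hypotheses as Koopmann proposes.

We have determined decidability but not the complexity of the decidable cases. Our reductions use qualified existential restrictions on the left of CIs, so they say nothing about DL-Lite KBs. Theorems 2 and 3 use assertions in the KB, and we leave open the case of $\{\forall\}$-hypotheses for an $\mathcal{EL}_\bot$ TBox and a single observed fact. Finally, Lemma 1 does not cover hypotheses made of rules that derive new role edges between existing elements.
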